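\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:}\par\noindent}{\hfill$\Box$\par\medskip}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\M}[1]{{\cal M}_{#1}}
\newcommand{\refLE}[1]{\stackrel{(\ref{#1})}{\leq}}

\title{A Short Proof of Local and Global Convergence\\ for Greedy Parabolic Target-Following Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesterov analyzed three greedy parabolic target-following methods for Linear Programming. They reach accuracy $\epsilon$ in $O(\sqrt n\ln\frac1\epsilon)$ iterations from any strictly feasible point. Near a non-degenerate solution, their rates are linear, quadratic, and cubic.

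We give one short, self-contained proof for all three methods. It uses an additional slack variable and two bounds for the bilinear term neglected by the Newton system, one local and one global. The methods and the assumptions are unchanged, and the constants are at least as good as the original ones.
\end{abstract}

\section{Introduction}

{\bf Motivation.} Parabolic target following \cite{PTS} allows an interior-point method to start from any strictly feasible primal-dual pair, without preliminary centering. E.-Nagy, Ill\'es, Nesterov, and Rig\'o \cite{AFF} equipped it with a cheap tangent predictor. Nesterov \cite{N} then added an auto-correcting predictor and a second-order one. His main result is that these two methods retain the $O(\sqrt n\ln\frac1\epsilon)$ bound and converge locally with orders two and three, while the tangent method has a linear local rate. The local part consists of Theorems 2 and 3 and inequality (6.5) in \cite{N}. The global part consists of the estimates (5.14) and (6.8) there. We prove all these statements. The separate results of \cite{N} on finite termination are not discussed here.

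In \cite{N}, the local analysis begins with block elimination in the Newton system. Four blocks of the direction are bounded through three lemmas, a corollary, and a theorem. The proximity measure is then estimated for each method in turn. The global bounds take three further lemmas and several results of \cite{AFF}.

Our proof is shorter for three reasons.
\begin{itemize}
\item The slack in the duality gap is treated as one more primal variable. It then needs no separate calculations, and all error vectors have zero sum.
\item All three predictors are described by one bilinear map. The local and the global rates come from the same inequality for the step size, with two different bounds for this map.
\item The Newton system is never solved. At the optimum it is an isometry in a suitably weighted $\ell_1$-norm, and the triangle inequality controls it nearby. This argument (Lemma \ref{lm-Loc}) replaces the whole of Section 3 in \cite{N}.
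\end{itemize}
The resulting local bounds also apply to a process started far from the solution.

The closest later work is \cite{LCP}, which extends the two first-order methods, including the quadratic rate, to monotone complementarity problems. Our first inequality in (\ref{eq-GD}) appears there as Lemma 4.9. The properties of the proximity measures in Lemma \ref{lm-Prox} come from \cite{AFF} (see also Lemmas 4.3 and 4.4 in \cite{LCP}). Lemma \ref{lm-Step} condenses the step-size arguments of \cite{AFF,N}, from which we also take the merit function $\mu$. Lemma \ref{lm-Glob} is a bilinear version of a standard estimate \cite{MTY}, and Lemma \ref{lm-Loc} follows the usual perturbation argument for an invertible operator. Higher-order predictors go back to \cite{MAR,Meh}. For fast local convergence of classical path-following schemes, see \cite{YGTZ,SWM}. Everything that we use is proved below.

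{\bf Contents.} Section \ref{sc-Met} describes the methods, and Section \ref{sc-Step} gives the inequality for their step size. The local bound for the bilinear map is proved in Section \ref{sc-Size}. The local rates (Theorem \ref{th-Loc}) follow in Section \ref{sc-Loc}, and the global ones (Theorem \ref{th-Glob}) in Section \ref{sc-Glob}.

{\bf Notations.} We write $x^{(i)}$ for the entries of a vector $x$, and $e$ for the vector of ones. Products, quotients, powers, and inequalities of vectors are taken entry by entry. The Euclidean norm is $\|\cdot\|$, and the $\ell_1$-norm is $\|\cdot\|_1$. We use the convex functions
$$
\Phi(a)=-\sum_i\ln(1+a^{(i)}),\qquad \omega_*(\tau)=-\tau-\ln(1-\tau)=\sum_{j\ge2}\frac{\tau^j}{j}.
$$
If $\la e,a\ra=0$, then the positive and the negative parts of $a$ both have $\ell_1$-norm $\frac12\|a\|_1$. Hence,
\begin{equation}\label{eq-Zero}
\la e,a\ra=0\quad\Longrightarrow\quad\|a\|\le\tfrac1{\sqrt2}\|a\|_1 .
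\end{equation}

\section{Predictor-corrector schemes}\label{sc-Met}

Let $A\in\R^{m\times n}$ have full row rank, and let the pair of problems
$$
\min\{\la c,x\ra:\ Ax=b,\ x\ge0\}=\max\{\la b,y\ra:\ s+A^Ty=c,\ s\ge0\}
$$
be strictly feasible. The methods update a strictly feasible point $u=(x,s,y)$ and a control variable $w=(f,v)\in\R\times\R^n$, keeping $xs>v^2$ and $f>\la s,x\ra$. (In \cite{N}, our $f$ is also denoted by $v^{(0)}$.)

Let us append to $A$ a zero column with index $0$ and cost $c^{(0)}=1$, and put
$$
x^{(0)}=f-\sum_{i=1}^nx^{(i)}s^{(i)},\qquad s^{(0)}=1,\qquad v^{(0)}=0.
$$
From now on, the vectors $x,s,v,e$ have $\nu=n+1$ entries. The requirements on the pair $z=(u,w)$ become
\begin{equation}\label{def-Int}
Ax=b,\quad s+A^Ty=c,\quad x,s>0,\quad xs>v^2,\quad \la s,x\ra=f.
\end{equation}
We call such pairs {\em interior}. Define
$$
\rho=\frac{f-\|v\|^2}{\nu}>0,\qquad t=v^2+\rho e,\qquad g=xs-t,\qquad h=v^2-\frac{\|v\|^2}{\nu}e .
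$$
The vector $t$ is the {\em target} for $xs$, and $g$ is the {\em residual}. Clearly,
\begin{equation}\label{eq-Sum}
\la e,t\ra=\la e,xs\ra=f,\qquad \la e,g\ra=\la e,h\ra=0 .
\end{equation}
With $\xi=(xs-v^2)/\rho=e+g/\rho>0$, the proximity measures of \cite{N} are
$$
\Psi(z)=\Phi(g/\rho),\qquad \delta(z)=\frac{\chi_1^2}{\chi_2},\qquad\mbox{where}\quad \chi_j=\left\|\frac{\xi-e}{\xi^{j/2}}\right\|,\quad j=0,1,2,
$$
and $\delta(z)=0$ if $g=0$.

\begin{lemma}\label{lm-Prox}
{\rm a)} If $\la e,a\ra=0$ and $\|a\|<1$, then $\Phi(a)\le\omega_*(\|a\|)$.

\noindent{\rm b)} If $\delta(z)\le\beta<1$, then $xs\ge(1-\beta)t$ and $\|g\|\le\frac{\beta}{1-\beta}\rho$.
\end{lemma}
\begin{proof}
a) We have $\Phi(a)=\sum_{j\ge2}\frac1j\sum_i(-a^{(i)})^j\le\sum_{j\ge2}\frac1j\|a\|^j$.

b) Assume $g\ne0$, and let $\ell<1<L$ be the extreme entries of $\xi$. Since $\chi_1^2\ge\ell\chi_2^2$, we have $\beta\ge\ell\chi_2\ge1-\ell$ and $\beta^2\ge\ell\chi_1^2$. The first relation gives $xs=v^2+\rho\xi\ge(1-\beta)t$. Together they give $\frac{(L-1)^2}{L}\le\chi_1^2\le\frac{\beta^2}{1-\beta}$, whence $L\le\frac1{1-\beta}$. Thus, $\|g/\rho\|^2=\chi_0^2\le L\chi_1^2\le\frac{\beta^2}{(1-\beta)^2}$.
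\end{proof}

For $d\in\R^\nu$, let $\Delta(d)=(\Delta^x,\Delta^s,\Delta^y)(d)$ be the unique solution of the Newton system
\begin{equation}\label{eq-Sys}
s\Delta^x+x\Delta^s=d,\qquad A\Delta^x=0,\qquad\Delta^s+A^T\Delta^y=0 .
\end{equation}
Our main object is the symmetric bilinear map
$$
d\circ d'=\tfrac12\left[\Delta^x(d)\Delta^s(d')+\Delta^x(d')\Delta^s(d)\right].
$$
By (\ref{eq-Sys}) and the orthogonality of $\ker A$ and ${\rm im}\,A^T$, it satisfies
\begin{equation}\label{eq-Move}
(x+\Delta^x(d))(s+\Delta^s(d))=xs+d+d\circ d,\qquad\la e,d\circ d'\ra=0 .
\end{equation}

We denote by $\M0$, $\M1$, $\M2$ the tangential, auto-correcting, and second-order methods, that is, the schemes (2.14), (5.1), (6.1) of \cite{N}.
\begin{equation}\label{met}
\fbox{\begin{minipage}{0.84\textwidth}
\centerline{\bf Methods $\M0$, $\M1$, $\M2$}
\medskip
{\bf Initialization.} Fix $r\in(0,1)$, $\beta=\frac r{2+r}$, and a strictly feasible $u_0$. Put $x_0^{(0)}=\rho_0=\min_{1\le i\le n}x_0^{(i)}s_0^{(i)}$, $f_0=\la s_0,x_0\ra$, and $v_0=(x_0s_0-\rho_0e)^{1/2}$.

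\medskip
{\bf Iteration $k\ge0$}, at $z=z_k$. Take $\beta_k\in[0,\beta]$ in $\M0$, and $\beta_k=\beta$ in $\M1$ and $\M2$.

\medskip
{\sc Predictor step}, if $\delta(z)\le\beta_k$. With $d_2=h-d_1\circ d_1$, put
$$
\begin{array}{lll}
\M0: & d_1=-t-h, & d(\alpha)=\alpha d_1,\\
\M1: & d_1=-xs-h, & d(\alpha)=\alpha d_1,\\
\M2: & d_1=-xs-h, & d(\alpha)=\alpha d_1+\alpha^2d_2 .
\end{array}
$$
Move to an interior pair $z(\alpha)=(u+\Delta(d(\alpha)),(1-\alpha)w)$ with $\alpha\in(0,1)$ and $\Psi(z(\alpha))=\omega_*(r)$.

\medskip
{\sc Corrector step}, if $\delta(z)>\beta_k$. Move to a minimizer of $\Psi$ over the interior pairs $(u-\alpha\Delta(g),w)$, $\alpha\ge0$.
\end{minipage}}
\end{equation}

The extra variable does not change the methods. Coordinate $0$ of (\ref{eq-Sys}) is decoupled from the others, and in coordinates $1,\dots,n$ the vectors $d_1$, $d_2$, $-g$ are the right-hand sides used in \cite{N}. Moreover, $\la e,d_1\ra=-f$ and $\la e,d_2\ra=\la e,g\ra=0$. Hence, by (\ref{eq-Move}), both steps preserve the equation $\la s,x\ra=f$, and $x^{(0)}$ remains the slack.

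Note that $g=0$ at $z_0$, and that $\beta<\frac13$ and $\frac\beta{1-\beta}=\frac r2$. By Lemma \ref{lm-Prox}, a predictor step starts with $\Psi\le\omega_*(r/2)$. If $z(\alpha)$ first ceases to be interior at some $\alpha<1$, then an entry of $\xi$ tends to zero and $\Psi\to\infty$. Thus, the required step exists, unless $z(\alpha)$ is interior for all $\alpha\in[0,1)$. In that case, $\alpha=1$ gives an exact solution and we stop. As in the proofs of \cite{N}, we treat the line searches as exact. Theorems \ref{th-Loc} and \ref{th-Glob} need only $\Psi(z(\alpha))\ge\omega_*(r)$.

\section{Length of the predictor step}\label{sc-Step}

For the accepted step size $\alpha$, denote $d_3=d_2\circ(2d_1+\alpha d_2)$.

\begin{lemma}\label{lm-Step}
At every predictor step, we have
\begin{align}
(1-\alpha)\,r\rho&\le\tfrac{\beta_k}{1-\beta_k}\rho+\alpha^2\|d_2\| &&\mbox{in } \M0,\label{eq-Step0}\\
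\tfrac12(1-\alpha)\,r\rho&\le\alpha^{p+1}\|d_{p+1}\| &&\mbox{in } \M p,\ p=1,2.\label{eq-Step}
\end{align}
\end{lemma}
\begin{proof}
In the decomposition $t=\frac f\nu e+h$, the first term is linear in $w$ and the second one is quadratic. So the target at $(1-\alpha)w$ is
$$
(1-\alpha)(t-h)+(1-\alpha)^2h=t-\alpha(t+h)+\alpha^2h .
$$
Subtracting it from (\ref{eq-Move}) with $d=d(\alpha)$, we find the new residual:
$$
g_+=\begin{cases}
g-\alpha^2d_2&\mbox{in }\M0,\\
(1-\alpha)g-\alpha^2d_2&\mbox{in }\M1,\\
(1-\alpha)g+\alpha^3d_3&\mbox{in }\M2.
\end{cases}
$$
The new value of $\rho$ is $\rho_+=\frac{1-\alpha}\nu(f-(1-\alpha)\|v\|^2)\ge(1-\alpha)\rho$. Since $\Phi(g_+/\rho_+)\ge\omega_*(r)$, Lemma \ref{lm-Prox}a) gives $\|g_+\|\ge r\rho_+\ge(1-\alpha)r\rho$. Both claims now follow from the bound $\|g\|\le\frac{\beta_k}{1-\beta_k}\rho\le\frac r2\rho$ of Lemma \ref{lm-Prox}b).
\end{proof}

It remains to bound $d_2$ and $d_3$, first near the solution and then everywhere.

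\section{Local size of the bilinear term}\label{sc-Size}

In this section and the next one, we use the non-degeneracy assumption of \cite{N}.

\begin{assumption}\label{ass}
There is a partition $A=(A_B,A_N)$ with invertible $A_B$ and an optimal pair $(x^*,s^*)$ such that $x^*_B>0$, $x_N^*=0$, $s_B^*=0$, and $s_N^*>0$.
\end{assumption}
The extra variable preserves this property: its index belongs to $N$, with $x^{*(0)}=0$ and $s^{*(0)}=1$. Define
$$
G=A_B^{-1}A_N,\qquad K=\max_{i\in B,\,j\in N}\frac{|G^{(i,j)}|}{x^{*(i)}s^{*(j)}} .
$$
The bounds of \cite{N} are stated in terms of $\kappa=\max_{i,j}|G^{(i,j)}|$ and $\pi_*=x^*_{\min}s^*_{\min}$, the product of the smallest positive entries of $x^*$ and $s^*$ in the original problem. Since column $0$ of $G$ vanishes, we have $K\le\kappa/\pi_*$.

\begin{lemma}\label{lm-Loc}
Let $z$ be interior and $Kf\le\frac14$. Then, for all $d,d'\in\R^\nu$,
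\begin{equation}\label{eq-Loc}
\|d\circ d'\|_1\le2K\,\|d\|_1\|d'\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
If $p\in\ker A$ and $q\in{\rm im}\,A^T$, then $p_B=-Gp_N$ and $q_N=G^Tq_B$. Therefore,
\begin{equation}\label{eq-PQ}
\|pq\|_1\le2\sum_{i\in B,\,j\in N}|G^{(i,j)}q^{(i)}p^{(j)}|\le2K\,\|s^*p\|_1\|x^*q\|_1 .
\end{equation}
We may take here $p=x-x^*$ or $q=s-s^*$. Since $x^*s^*=0$, their weighted norms are $\la s^*,x\ra$ and $\la s,x^*\ra$. These two numbers add up to $f$, because $\la s-s^*,x-x^*\ra=0$.

Put $a_x=\|s^*\Delta^x(d)\|_1$ and $a_s=\|x^*\Delta^s(d)\|_1$, and write the first equation of (\ref{eq-Sys}) as
$$
s^*\Delta^x+x^*\Delta^s=d-(s-s^*)\Delta^x-(x-x^*)\Delta^s .
$$
The terms on the left have disjoint supports, so their sum has $\ell_1$-norm $a_x+a_s$. Applying (\ref{eq-PQ}) on the right, we get
$$
\lambda_xa_x+\lambda_sa_s\le\|d\|_1,\qquad\lambda_x=1-2K\la s,x^*\ra,\quad\lambda_s=1-2K\la s^*,x\ra .
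$$
Here $\lambda_x,\lambda_s>0$ and $\lambda_x\lambda_s\ge1-2Kf\ge\frac12$. With $a_x',a_s'$ defined in the same way for $d'$, we conclude that
$$
\|d\circ d'\|_1\refLE{eq-PQ}K(a_xa_s'+a_x'a_s)\le2K(\lambda_xa_x+\lambda_sa_s)(\lambda_xa_x'+\lambda_sa_s')\le2K\|d\|_1\|d'\|_1 .
$$
\end{proof}

\section{Local rates of convergence}\label{sc-Loc}

The value $f_k$ bounds the duality gap of the original problem. It changes only at predictor steps.

\begin{theorem}\label{th-Loc}
Let Assumption \ref{ass} hold, and let $\bar f=\min\{f_0,\frac1{4K}\}$. At every predictor step with $f_k<\bar f$, we have
\begin{align*}
f_{k+1}&\le\frac1r\left[\frac{\beta_k}{1-\beta_k}+\frac{5(n+1)f_k}{\bar f-f_k}\right]f_k&&\mbox{in }\M0,\\
f_{k+1}&\le\frac{10(n+1)}{r(\bar f-f_k)}\,f_k^2&&\mbox{in }\M1,\\
f_{k+1}&\le\frac{250K(n+1)}{r(\bar f-f_k)}\,f_k^3&&\mbox{in }\M2.
\end{align*}
\end{theorem}
\begin{proof}
Let $f=f_k$ and $\tau=f/\bar f<1$, so that $Kf\le\frac\tau4$. Since $w$ is a multiple of $w_0$ and $\|v_0\|^2<f_0$, we have $\|v\|^2\le f^2/f_0\le\tau f$. Hence, $\|h\|_1\le2\tau f$ and $\nu\rho\ge(1-\tau)f$. By (\ref{eq-Sum}) and Lemma \ref{lm-Loc},
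\begin{align*}
\|d_1\|_1&\le f+\|h\|_1\le3f,\\
\|d_2\|_1&\le2\tau f+2K(3f)^2\le\tfrac{13}2\tau f,\\
\|d_3\|_1&\le2K\left(6f+\tfrac{13}2f\right)\|d_2\|_1\le25Kf\cdot\tfrac{13}2\tau f .
\end{align*}
The vectors $d_2$ and $d_3$ have zero sum, and $\frac{13}{2\sqrt2}<5$. Since $\frac{\tau f}\rho\le\frac{\nu\tau}{1-\tau}=\frac{\nu f}{\bar f-f}$, we obtain
$$
\frac{\|d_2\|}\rho\refLE{eq-Zero}\frac{5\nu f}{\bar f-f},\qquad\frac{\|d_3\|}\rho\refLE{eq-Zero}\frac{125K\nu f^2}{\bar f-f}.
$$
Substitute these bounds in Lemma \ref{lm-Step}, and use $\alpha\le1$ and $f_{k+1}=(1-\alpha)f$.
\end{proof}

\begin{remark}\rm
The hypothesis $f_0\le\frac{\pi_*}{4\kappa}$ of \cite{N} gives $\bar f=f_0$. Our first bound is then Theorem 2 of \cite{N}. The second one implies Theorem 3, which has $18$ in place of $10$ and an additional positive term. The third one implies the cubic bound (6.5), which has $5c_3(1+\kappa^2)/\pi_*$ in place of $250K$, with $c_3>135$. That coefficient exceeds $1350K$.

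The proof of Theorem 1 in \cite{N} uses $\kappa$ as a bound for the spectral norm of $G$, although it is defined by the largest entry. The inequality $K\le\kappa/\pi_*$ holds with either meaning of $\kappa$, so both readings are covered.
\end{remark}

\section{Global complexity}\label{sc-Glob}

We now drop Assumption \ref{ass}. The second bound for the bilinear map uses the norm $\|d\|_u=\|d/\sqrt{xs}\|$.

\begin{lemma}\label{lm-Glob}
For all $d,d'\in\R^\nu$, we have $\|d\circ d'\|\le\frac1{\sqrt8}\|d\|_u\|d'\|_u$.
\end{lemma}
\begin{proof}
The vectors $p=\sqrt{s/x}\,\Delta^x(d)$ and $q=\sqrt{x/s}\,\Delta^s(d)$ are orthogonal, and $p+q=d/\sqrt{xs}$. So $\|p\|^2+\|q\|^2=\|d\|_u^2$. With $p',q'$ defined by $d'$, the Cauchy--Schwarz inequality gives
$$
2\|d\circ d'\|_1=\|pq'+qp'\|_1\le\|p\|\|q'\|+\|q\|\|p'\|\le\|d\|_u\|d'\|_u .
$$
Now apply (\ref{eq-Zero}).
\end{proof}

We measure the progress by $\mu=\frac{f^2}{f-\|v\|^2}=\frac{f^2}{\nu\rho}\ge f$.

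\begin{theorem}\label{th-Glob}
At every predictor step of method $\M p$, we have
$$
\mu_{k+1}\le\frac{\mu_k}{1+\eta_p/\sqrt{n+1}},\qquad\eta_0=\beta^{1/2},\quad\eta_1=\left(\tfrac32\beta\right)^{1/2},\quad\eta_2=\beta^{1/3}.
$$
\end{theorem}
\begin{proof}
Put $R=\sqrt{\mu/\rho}=\sqrt\nu\,\mu/f\ge1$ and $\eta=\frac{\alpha R}{1-\alpha}$. In the expression $\frac1\mu=\frac1f-\frac{\|v\|^2}{f^2}$, the last term does not change when $w$ is scaled. Therefore,
$$
\frac{\mu_k}{\mu_{k+1}}=1+\frac\mu f\cdot\frac\alpha{1-\alpha}=1+\frac\eta{\sqrt\nu},
$$
and we have to show that $\eta\ge\eta_p$.

Let $\sigma=\frac1{1-\beta}<\frac32$. Then $r=2\sigma\beta$, and $\sigma xs\ge t\ge\rho e$ by Lemma \ref{lm-Prox}b). Since $h^2\le v^4+\nu^{-2}\|v\|^4e$ and $t\ge v^2$, we have
$$
\la e,h^2/t\ra\le\|v\|^2+\frac{\|v\|^4}{\nu\rho}=\mu-f .
$$
By (\ref{eq-Sum}), the cross terms vanish in the following two expansions:
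$$
\|xs+h\|_u^2=f+\|h\|_u^2,\qquad\|t+h\|_u^2\le\sigma\la e,(t+h)^2/t\ra=\sigma\left(f+\la e,h^2/t\ra\right).
$$
Both right-hand sides are at most $\sigma\mu$. Further, $h$ is the orthogonal projection of $v^2$ onto $e^\perp$, so $\|h\|\le\|v\|^2\le\frac\mu4$. Using Lemma \ref{lm-Glob}, we get
\begin{equation}\label{eq-GD}
\|d_1\|_u^2\le\sigma\mu,\qquad\|d_2\|\le\frac\mu4+\frac{\sigma\mu}{\sqrt8}\le\frac23\sigma\mu=\frac23\sigma\rho R^2 .
\end{equation}
In particular, $\|d_2\|\le\mu$, whence $\|d_2\|_u\le\mu\sqrt{\sigma/\rho}=R\sqrt{\sigma\mu}$. By Lemma \ref{lm-Glob} again,
$$
\|d_3\|\le\tfrac1{\sqrt8}\,\sigma\rho R^3(2+\alpha R).
$$

Let us substitute these bounds in Lemma \ref{lm-Step} and divide by $\sigma\rho$.
\begin{itemize}
\item In $\M0$, we get $(1-2\alpha)\beta\le\frac23\alpha^2R^2$. Adding $\alpha^2\beta\le\frac13\alpha^2R^2$ yields $\beta\le\eta^2$.
\item In $\M1$, we get $(1-\alpha)\beta\le\frac23\alpha^2R^2$, so $\beta\le\frac23\eta^2$.
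\item In $\M2$, we get $\beta\le\eta^3(2+\eta)/\sqrt8$. If $\eta^3<\beta$, then $\eta<0.7$ and $2+\eta<\sqrt8$, which contradicts this inequality.
\end{itemize}
Thus, $\eta\ge\eta_p$ in all three cases.
\end{proof}

\begin{remark}\rm
In \cite{N}, the rates of $\M1$ and $\M2$ have the form $\mu_{k+1}\le\mu_k/(1+\gamma_p)$, where
$$
\gamma_1<(r/\tilde n_r)^{1/2},\qquad\gamma_2<\left(\tfrac r2\sqrt{1-\beta}\right)^{1/3}\bar n_r^{-1/2},
$$
with $\tilde n_r=\frac\nu2+\frac{25}6+\sigma n\ge\frac43\sigma\nu$ and $\bar n_r\ge\frac{25}6+\sigma n\ge\sigma\nu$. Hence, $\gamma_p<\eta_p/\sqrt\nu$ for all $n$ and $r$, and Theorem \ref{th-Glob} implies both estimates.
\end{remark}

Finally, let us count the corrector steps, for which \cite{N} relies on \cite{AFF}. A bound independent of $n$ follows from the convexity of $\Phi$.

\begin{corollary}
Let $\beta_k\equiv\beta$ and $0<\epsilon<\mu_0=\frac{f_0^2}{(n+1)\rho_0}$. Each method in (\ref{met}) reaches a pair with $f_k\le\epsilon$ and $\delta(z_k)\le\beta$, or an exact solution, in $O\left(1+\sqrt n\ln\frac{\mu_0}\epsilon\right)$ iterations. The implied constant depends only on $r$.
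\end{corollary}
\begin{proof}
In view of Theorem \ref{th-Glob}, it suffices to bound the number of consecutive corrector steps by a function of $r$. At every iterate,
$$
\Psi=\sum_i\left(\xi^{(i)}-1-\ln\xi^{(i)}\right)\le\omega_*(r).
$$
The terms of this sum are non-negative. So all $\xi^{(i)}$ lie in a compact subinterval of $(0,\infty)$ determined by $r$. On it, the ratio $(\zeta-1)^2/(\zeta-1-\ln\zeta)$ is bounded, since it tends to $2$ as $\zeta\to1$. Thus, $\chi_0^2,\chi_1^2\le C\Psi$ with $C=C(r)$. From $\chi_1^2\le\chi_0\chi_2$, Lemma \ref{lm-Glob}, and $xs\ge\rho\xi$, we get
$$
\delta^2\le C\Psi,\qquad\|g\circ g\|\le\|g\|_u^2\le\rho\chi_1^2\le C\rho\Psi .
$$

Fix $\theta=\theta(r)\in(0,1)$ with $\max\{\theta C,\theta^2C^2\}\,\omega_*(r)\le\frac12$. By (\ref{eq-Move}), a corrector step of size $\alpha\in[0,\theta]$ replaces $g/\rho$ by
$$
(1-\alpha)\,g/\rho+\alpha a,\qquad a=\alpha\,(g\circ g)/\rho,\qquad\|a\|\le\theta C\Psi\le\tfrac12 .
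$$
All entries of this convex combination exceed $-1$. So $xs>v^2$ along the whole segment, and by continuity the pair stays interior. Take $\alpha=\theta$. By convexity of $\Phi$, Lemma \ref{lm-Prox}a), and the bound $\omega_*(\tau)\le\tau^2$ on $[0,\frac12]$, the value of $\Psi$ after the corrector step is at most
$$
(1-\theta)\Psi+\theta(\theta C\Psi)^2\le\left(1-\tfrac\theta2\right)\Psi .
$$
After $j$ consecutive corrector steps, we therefore have $\delta^2\le C(1-\frac\theta2)^j\omega_*(r)$. This is below $\beta^2$ for some $j$ depending only on $r$.
\end{proof}

\end{document}
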